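# Faster Circuit Simulation in MapReduce with Linear Memory and a Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei and Wada proved $\mathcal{NC}^{i+1}\subseteq\mathcal{DMRC}^i$ for $i\ge1$ by evaluating a circuit, supplied as part of the input, at a rate of logarithmically many levels per MapReduce round. Their simulation needs polynomially more memory than the circuit occupies, and they left the case of linear total memory open. We give a deterministic simulation for the whole range. For any constant $0<\delta<1$ and any $1\le\lambda\le m$, a given circuit with $m$ nodes, depth at most $D$, bounded fan-in, and arbitrary fan-out can be evaluated in $O(D/\log(\lambda D)+\log D)$ rounds, with $O(m^\delta)$ words per reducer and $O(\lambda m)$ words in total. For logspace-uniform circuits the additive term is constant. With linear memory the bound is $O(D/\log D)$, where we know of no earlier general bound below $O(D)$. We also show that the term $D/\log(\lambda D)$ is optimal for simulations that use the gates as black boxes. This lower bound assumes polynomially many gate queries, sufficiently long $\Theta(\log m)$-bit gate values, $D\ge\log m$, and reducer memory at most a small constant times $m/D$. Such simulations therefore cannot attain the round bound of Frei and Wada with linear memory.

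## 1 Introduction

One MapReduce round can do the work of many levels of a circuit. The known ways to achieve this copy the gates polynomially many times. In this paper we study how much of the speedup survives when there is little or no room for copies.

The rest of this section gives the background, reviews earlier work, and summarizes our results. Section 2 fixes the models. Section 3 presents the simulations, and Section 4 proves the lower bound. Section 5 discusses what remains open.

### 1.1 Background and Motivation

A MapReduce computation transforms a collection of key-value pairs in rounds. Mappers process the pairs one at a time, the system groups the results by key, and a reducer processes each group. In the model of Karloff, Suri, and Vassilvitskii [12], an input of size $N$ is processed with $O(N^{1-\epsilon})$ memory per reducer and $O(N^{2-2\epsilon})$ memory in total, where $0<\epsilon\le1/2$.

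The endpoint $\epsilon=1/2$ is the only choice for which the total memory is proportional to the input. It is thus the relevant case when the data already fill a constant fraction of the available machines.

It is also the difficult case for circuit simulation. To advance $k$ levels at once, one hands each gate the subcircuit of depth $k$ on which it depends. This may multiply the memory by $2^{\Theta(k)}$. With linear memory, only a small fraction of the gates can hold their subcircuits at any time. These should be the gates that are about to be evaluated, and the input does not say which gates those are.

### 1.2 Related Work

The following results are closest to ours.

1. A PRAM step can be simulated in a constant number of rounds [9, 12]. In the same way, a circuit of depth $D$ can be evaluated level by level in $O(D)$ rounds with linear memory.
2. Roughgarden, Vassilvitskii, and Wang [18] simulate $\mathcal{NC}^1$ in a constant number of rounds on polynomially many machines. Nanongkai and Scquizzato [16] note that this extends to $O(\lceil D/\log S\rceil)$ rounds for depth $D$ and local memory $S$.
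3. Frei and Wada [6] work within the bounds of [12] and count the circuit as part of the input. For $\epsilon<1/2$, they evaluate circuits of bounded degree and polylogarithmic depth $D$ in $O(D/\log N+\log N)$ rounds. This gives their inclusion $\mathcal{NC}^{i+1}\subseteq\mathcal{DMRC}^i$ for $i\ge1$, and they ask whether it extends to $\epsilon=1/2$. Their separate result for $\mathcal{NC}^1$ does allow $\epsilon=1/2$, but its input is a branching program that may be polynomially larger than the circuit.
4. Chung, Ho, and Sun [4] prove a lower bound of $\Omega(T/\log^2T)$ rounds for a chain of $T$ random-oracle calls. Their chain is at least as long as the input, and their bound does not distinguish linear from polynomial total memory.

Recent algorithms accelerate certain peeling processes on graphs with near-linear memory [8, 14]. They prune the neighborhoods they collect and obtain approximate solutions, so they do not yield exact circuit evaluation.

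We use several known ideas. Collecting subcircuits comes from [6, 18], and collecting them by doubling is graph exponentiation [13]. Concentrating the memory on few active nodes appears in [2]. Letting an object sleep until something it watches changes is the idea of watched literals [15]. Closer to our use, Cao, Fineman, and Russell [3] peel a directed acyclic graph by labeling vertices with random ancestors. Our rounding of a random walk is in the spirit of rotor walks [10]. The lower bound uses stacked expanders, as in [17], and the extraction of a pebbling from oracle queries, as in [1, 4, 5].

### 1.3 Contribution

Our main result, Theorem 9, evaluates any given circuit of bounded fan-in with $m$ nodes and depth at most $D$ in
$$O\!\left(\frac{D}{\log(\lambda D)}+\log D\right)$$
deterministic rounds with total memory $O(\lambda m)$, for $1\le\lambda\le m$. The reducer memory can be any fixed positive power of $m$. The fan-out is unrestricted, and neither levels nor a topological order need be supplied. In the model of [12], this compares with earlier bounds as follows.

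| Total memory | Earlier bound | This paper |
|---|---|---|
| $N^{2-2\epsilon}$ with $\epsilon<1/2$ | $O(D/\log N+\log N)$, bounded fan-out [6] | $O(D/\log N+\log\log N)$ |
| linear ($\epsilon=1/2$) | $O(D)$ | $O(D/\log D)$ |

The first row needs only standard techniques. The main algorithmic contribution is the second row. It rests on a deterministic choice of one watched ancestor per gate, such that every gate is alerted early enough and the total number of alerts is small. For very deep circuits, the same method gives a polynomial speedup: at $\epsilon=1/2$, every circuit of bounded fan-in can be evaluated in $O(N^{9/10})$ rounds (Theorem 11).

Theorem 12 shows that the term $D/\log(\lambda D)$ is optimal for black-box simulations, even randomized ones that encode their messages arbitrarily. It assumes polynomially many queries to gates on sufficiently long words of $\Theta(\log m)$ bits, depth $D\ge\log m$, and local memory at most $m/(32(D+1))$. Our simulations are black-box, as is the direct circuit simulation in [6].

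For such simulations, this answers the question of Frei and Wada. At $\epsilon=1/2$ and depth $\Theta(\log^{i+1}N)$, the optimal number of rounds is $\Theta(\log^{i+1}N/\log\log N)$. We neither obtain nor exclude $O(\log^iN)$ rounds by methods specific to Boolean gates.

## 2 Preliminaries

We write $[m]=\{0,\dots,m-1\}$. Logarithms are binary unless a base is shown. The length of a path is its number of edges.

### 2.1 Circuits

Fix a constant $d\ge2$. A *circuit* is a directed acyclic graph on the node set $[m]$, possibly with parallel edges. Each source carries an input value. Every other node $v$ is a *gate*. It has an ordered list of at most $d$ incoming edges and a function $f_v$ that determines its value from those of its predecessors. The *depth* is the maximum length of a path.

A value is a *word* of $w=\Theta(\log m)$ bits. Boolean circuits over $\{\vee,\wedge,\neg\}$ are the main special case. The class $\mathcal{NC}^i$ is defined by logspace-uniform families of Boolean circuits with fan-in two, polynomial size, and depth $O(\log^in)$ on $n$ inputs.

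The *record* of a node contains its name and either its input value or its predecessors and gate label. A circuit is given as the $m$ pairs $\langle v;\text{record of }v\rangle$, where the numbering of the nodes is arbitrary. We measure sizes in words, so the input size is $N=\Theta(m)$. A program knows $m$ and an upper bound $D$ on the depth, with $2\le D\le m$.

As in [6], memory is measured relative to an input that includes the circuit. It matters that the circuit is given and cannot be chosen. Otherwise one could pad it with isolated nodes and obtain any polynomial amount of memory, which would make the case $\epsilon=1/2$ trivial.

### 2.2 The MapReduce Model

A program with $R$ rounds is a sequence $\mu_1,\rho_1,\dots,\mu_R,\rho_R$ of *primitives*. In round $r$, the map function $\mu_r$ is applied to each current pair and produces a multiset of pairs. The reduce function $\rho_r$ is then applied to each key together with all its values, and it produces the pairs for the next round.

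A program has *local memory* $S$ if the input, workspace, and output of each execution of a primitive fit into $S$ words. It has *total memory* $M$ if the pairs present at any time fit into $M$ words. Keys and delimiters are counted. In our upper bounds, all primitives are deterministic and run in polynomial time. Rounds of such programs with $S\in O(N^{1-\epsilon})$ and $M\in O(N^{2-2\epsilon})$ are called $\mathcal{DMRC}$-rounds, and the class $\mathcal{DMRC}^i$ allows $O(\log^iN)$ of them.

A reducer sends a message by writing the recipient into a value, which the next mapper turns into the key. It keeps data by sending them to itself.

A program is *black-box* if it accesses the gate functions only through queries $(v,z)$, which return $f_v(z)$. Any primitive may make such queries adaptively, on arbitrary arguments.

## 3 Simulating Circuits by MapReduce

Throughout this section, $0<\delta<1$ is fixed and $S=\lceil m^\delta\rceil$. Hidden constants depend on $d$ and $\delta$. Section 3.1 collects the basic operations. Section 3.2 treats total memory $\lambda m$ for $\lambda\ge D$, and Section 3.3 treats linear memory. Section 3.4 combines the two, and Section 3.5 deals with very deep circuits.

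### 3.1 A Technical Tool

We store arrays in consecutive blocks of $\Theta(S)$ entries, one block per reducer. Each entry has $O(1)$ words. The following operations are standard, compare [9]. We include a proof to show that they need neither randomness nor extra memory.

**Lemma 1.** *Let $m\le M\le m^2$. On arrays of length $O(M)$, each of the following takes $O(1)$ deterministic rounds with local memory $O(S)$ and total memory $O(M)$.*

1. *Computing prefix sums, or copying each marked entry to the unmarked entries that directly follow it.*
2. *Stable sorting by an integer key of $O(\log m)$ bits.*
3. *Letting every entry look up one position of another array. Many entries may request the same position.*
4. *Telling every entry how many entries share its key, and its rank among them.*

*Proof.* Both operations in (1) are prefix computations for an associative operation. They are performed by one upward and one downward pass in an $S$-ary tree over the reducers. This tree has constant height. It also serves for broadcasting and for creating blank arrays.

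For (2), use radix sort in base $S$, which needs $O(1)$ passes. In one pass, each reducer counts its entries for each of the $S$ digit values. There are $O(M)$ counters in total. Arrange them first by digit and then by reducer. Their prefix sums tell each reducer the new positions of its entries. Every reducer sends and receives $O(S)$ words.

For (3), sort the requests together with the array entries by position, with each entry ahead of its requests. Copy the entries to the requests by (1), and send the requests back. For (4), sort by key and use (1) in both directions to distribute the first and last position of every group. ∎

### 3.2 Simulating with Spare Memory

We keep a table that holds the record of each node and its value, if known. A node with a known value is *evaluated*. Initially these are the sources. If $U$ is the set of unevaluated nodes, the *height* $h_U(v)$ of $v\in U$ is the maximum length of a path inside $U$ that ends in $v$. All heights are below $D$.

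The *$k$-cone* of $v$ is the circuit below $v$, unfolded into a tree of depth at most $k$. Its root is labeled $v$. A vertex of depth less than $k$ that is labeled by a gate has one child for each incoming edge, labeled by the corresponding predecessor. Every vertex stores the record of its label.

We store a $k$-cone in a slot of $2d^k$ entries, laid out as a complete $d$-ary tree with unused positions left blank. We will always have $d^k\in O(S)$, so we can give each reducer a whole number of slots.

To *try* $v$ with its $k$-cone, we look up the known values of all labels in the cone. Then, working locally from the leaves upward, we compute the value of each inner vertex all of whose children have values. The try *succeeds* if the root obtains a value, which is then entered into the table. By Lemma 1, all stored cones can be tried together in $O(1)$ rounds.

**Lemma 2.** *Let $U$ be the set of unevaluated nodes at some moment, and let $U'\subseteq U$ be this set at the same or a later moment. Suppose that $h_U(u)\ge H$ for all $u\in U'$. Then every $v\in U'$ satisfies $h_{U'}(v)\le h_U(v)-H$. If moreover $h_U(v)<H+k$, then trying $v$ with its $k$-cone succeeds at the second moment.*

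*Proof.* A path of length $j$ inside $U'$ that ends in $v$ starts at a node $u$ with $h_U(u)\ge H$. Hence $h_U(v)\ge H+j$, which proves the first claim.

A vertex of the cone that obtains no value is labeled by an unevaluated gate. If its depth is less than $k$, it has a child that obtains no value. A failed try thus yields a path of length $k$ inside $U'$ that ends in $v$, and so $h_U(v)\ge H+k$. ∎

A *plain step* tries every unevaluated node with its $1$-cone. It takes $O(1)$ rounds and total memory $O(m)$. By Lemma 2, $j$ plain steps evaluate all nodes of height less than $j$.

**Lemma 3.** *For $D\le\lambda\le m$, a circuit can be evaluated in $O(D/\log\lambda+\log D)$ deterministic rounds with local memory $O(S)$ and total memory $O(\lambda m)$. For the circuits of a fixed logspace-uniform family, $O(1+D/\log\lambda)$ rounds suffice.*

*Proof.* Let $k=\min\{D,\max\{1,\lfloor\delta\log_d\lambda\rfloor\}\}$. Then $d^k\le d\lambda^\delta$, so one slot has size $O(S)$ and the slots of all nodes have total size $O(\lambda m)$.

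One lookup builds all $1$-cones. Given all $j$-cones, one more lookup builds all $\min\{2j,k\}$-cones. Indeed, a new position whose ancestor at depth $j$ has label $u$ is a copy of a known position in the $j$-cone of $u$. Thus all $k$-cones are available after $O(1+\log k)$ rounds. For a logspace-uniform family, each reducer instead computes the wiring and gate labels of its cones by itself, in polynomial time and logarithmic additional space.

Now try all unevaluated nodes $\lceil D/k\rceil$ times. By Lemma 2, after $t$ tries all nodes of initial height less than $tk$ are evaluated. Finally, $\lceil D/k\rceil\in O(1+D/\log\lambda)$. ∎

### 3.3 Simulating with Linear Memory

With linear memory, most nodes cannot hold a cone. Instead, each node remembers one distant ancestor, its *witness*, and sleeps until that ancestor is evaluated.

The computation is divided into *epochs*, governed by a distance $K\in O(S)$ and a budget $B$. Let $U$ be the set of unevaluated nodes at the start of an epoch, and let $h=h_U$. Both stay fixed during the epoch, which has three phases.

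1. Every $v\in U$ with $h(v)\ge K$ chooses a witness $\operatorname{wit}(v)\in U$ of height at most $h(v)-K$. The other nodes have no witness.
2. A fixed number of *fast steps* is performed. Each begins by waking all nodes of $U$ that have no witness or whose witness is evaluated. Nodes stay awake for the rest of the epoch. If more than $B$ nodes are awake, the epoch is called *crowded* and this phase ends at once. Otherwise the awake nodes work toward their evaluation, as specified in Section 3.3.3.
3. We perform $K$ plain steps and discard all witnesses and cones.

We will see that few epochs are crowded and that every other epoch makes fast progress. This yields the following theorem.

**Theorem 4.** *A circuit with $m$ nodes, bounded fan-in, and depth at most $D$ can be evaluated in $O(D/\log D)$ deterministic rounds with local memory $O(m^\delta)$ and total memory $O(m)$.*

#### 3.3.1 Choosing the Witnesses

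A natural witness for $v$ is the first node of a uniformly random path of length $K$ inside $U$ that ends in $v$. We imitate this choice deterministically by moving tokens backward along the edges.

For $0\le j\le K$, let $c_j(v)\le d^j$ be the number of paths of length $j$ inside $U$ that end in $v$, where parallel edges are distinguished. These numbers may not fit into $O(1)$ words, so we approximate them by weights $a_j(v)$. For $v\notin U$, set $c_j(v)=a_j(v)=0$. For $v\in U$, set $a_0(v)=1$ and, for $j\ge1$,
$$A_j(v)=\sum_{e=(u,v)}a_{j-1}(u).$$
Let $a_j(v)$ be $A_j(v)$ with all but its leading $\lceil\log K\rceil+2$ binary digits set to zero. Written as a mantissa and an exponent, a weight occupies $O(1)$ words. Each truncation retains at least a fraction $1-1/(2K)$ of the number. By induction,
$$\tfrac12c_j(v)\le\bigl(1-\tfrac1{2K}\bigr)^jc_j(v)\le a_j(v)\le c_j(v).\tag{1}$$

If $j\ge1$ and $c_j(v)>0$, define for each edge $e=(u,v)$
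$$\pi_j(e)=a_{j-1}(u)/A_j(v).$$
These numbers sum to one over the incoming edges of $v$.

Every node $v$ with $a_K(v)>0$ places one token on itself. The tokens make $K$ moves, numbered $j=K,K-1,\dots,1$. Consider a node that holds $t>0$ tokens before move $j$. Let $e_1,e_2,\dots$ be its incoming edges, and let $\sigma_l=\pi_j(e_1)+\dots+\pi_j(e_l)$, with $\sigma_0=0$. The node ranks its tokens from $1$ to $t$. It sends those with ranks in $(\lceil t\sigma_{l-1}\rceil,\lceil t\sigma_l\rceil]$ backward along $e_l$. Consequently,
$$\text{an edge }e\text{ carries at most }t\,\pi_j(e)+1\text{ tokens, and none if }\pi_j(e)=0.\tag{2}$$
The witness of $v$ is the final position of its token.

**Lemma 5.** *This procedure is well defined. It assigns witnesses exactly to the nodes $v\in U$ with $h(v)\ge K$, and they satisfy $h(\operatorname{wit}(v))\le h(v)-K$. It takes $O(K^2)$ rounds with local memory $O(S)$ and total memory $O(m)$.*

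*Proof.* By (1), the conditions $a_K(v)>0$, $c_K(v)>0$, and $h(v)\ge K$ are equivalent for $v\in U$. By (2), move $j$ takes tokens only to nodes $u$ with $a_{j-1}(u)>0$. These lie in $U$ and have $c_{j-1}(u)>0$, so the next move is defined. Every token therefore traverses a path of length $K$ inside $U$ backward, which gives the bound on the height.

We cannot afford to store the weights for all $j$. Before move $j$, we recompute $a_{j-1}$ from $a_0$ by at most $K$ lookups, keeping only the latest array. By Lemma 1, each token then learns its rank, the number of tokens at its node, and the predecessors of that node with their weights. This determines its move. The exact arithmetic uses $O(K+\log m)$ bits of workspace, which a reducer reuses from token to token. Each move thus takes $O(K)$ rounds, as does the initial computation of $a_K$. ∎

#### 3.3.2 Counting the Wake-Ups

A node may be woken prematurely in many epochs. The next lemma bounds how often this happens on average. The idea is that a random witness is likely to disappear only if a large fraction of the paths disappears, which cannot happen often. The rounding errors in (2) can be charged in the same way.

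**Lemma 6.** *Let $U_1\supseteq U_2\supseteq\cdots$ be any sets of nodes, and let $\operatorname{wit}_\tau$ be the witnesses chosen for $U_\tau$. Then*
$$\sum_\tau\bigl|\{v:\operatorname{wit}_\tau(v)\in U_\tau\setminus U_{\tau+1}\}\bigr|\in O(mK^2).$$

*Proof.* First fix $\tau$, and let $U=U_\tau$ and $X=U_\tau\setminus U_{\tau+1}$. Let $p_0$ be the indicator function of $X$. For $j\ge1$, let
$$p_j(v)=\sum_{e=(u,v)}\pi_j(e)\,p_{j-1}(u)$$
if $c_j(v)>0$, and let $p_j(v)=0$ otherwise.

Let $t_j(v)$ be the number of tokens at $v$ when $j$ moves remain, and let $\Psi_j=\sum_vt_j(v)p_j(v)$. The summand we want to bound is $\Psi_0$. By (2),
$$\Psi_{j-1}\le\sum_{v:\,c_j(v)>0}\ \sum_{e=(u,v)}\bigl(t_j(v)\pi_j(e)+1\bigr)p_{j-1}(u)\le\Psi_j+\sum_{(u,v)\in E}p_{j-1}(u),$$
where $E$ is the multiset of all edges of the circuit. Since $t_K(v)\le1$, we obtain
$$\Psi_0\le\sum_vp_K(v)+\sum_{j=0}^{K-1}\ \sum_{(u,v)\in E}p_j(u).\tag{3}$$

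Let $x_j(v)$ be the number of paths of length $j$ inside $U$ that start in $X$ and end in $v$. We claim that $a_j(v)p_j(v)\le x_j(v)$. This is clear if $j=0$ or $c_j(v)=0$. Otherwise, by induction,
$$a_j(v)p_j(v)\le A_j(v)p_j(v)=\sum_{e=(u,v)}a_{j-1}(u)p_{j-1}(u)\le\sum_{e=(u,v)}x_{j-1}(u)=x_j(v).$$

We now show the dependence on $\tau$ by a superscript. No path counted by $x_j^\tau(v)$ lies inside $U_{\tau+1}$. Together with (1), this gives
$$p_j^\tau(v)\le2\,\frac{c_j^\tau(v)-c_j^{\tau+1}(v)}{c_j^\tau(v)}\qquad\text{whenever }c_j^\tau(v)>0.$$
In all other cases $p_j^\tau(v)=0$.

For integers $c\ge c'\ge0$ with $c>0$, we have $(c-c')/c\le\sum_{l=c'+1}^{c}1/l$. The numbers $c_j^\tau(v)$ are nonincreasing in $\tau$ and at most $d^K$. Hence, for every $v$ and every $j\le K$,
$$\sum_\tau p_j^\tau(v)\le2\sum_{l=1}^{d^K}\frac1l\le2(1+K\ln d).$$
The right side of (3) has at most $m+Kdm$ terms, and their index set does not depend on $\tau$. Summing (3) over $\tau$ therefore gives at most $2m(1+dK)(1+K\ln d)$. ∎

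**Corollary 7.** *At most $O(mK^2/B)$ epochs are crowded.*

*Proof.* Let $U_\tau$ be the set of unevaluated nodes at the start of epoch $\tau$. A node woken in this epoch either has a witness in $U_\tau\setminus U_{\tau+1}$ or has no witness. By Lemma 6, the first case occurs $O(mK^2)$ times in total. In the second case the node has height less than $K$, so it is evaluated by the end of phase 3. This occurs at most once per node. Each crowded epoch wakes more than $B$ nodes. ∎

#### 3.3.3 Evaluation via Cones

We now set
$$k=\max\{1,\lfloor\tfrac\delta2\log_dD\rfloor\},\qquad K=k^2,\qquad B=m/d^k.$$
Then $k\in\Theta(\log D)$ and $K\in O(S)$. Moreover, $d^k\le dD^{\delta/2}$ lies in both $O(S)$ and $O(\sqrt D)$.

Phase 2 consists of $K^2+k$ fast steps. After the waking and the test for crowding, a fast step does the following.

- Every newly awake node receives a slot and builds its $1$-cone. Every other awake node that holds a $j$-cone with $j<k$ extends it to its $(j+1)$-cone.
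- Every unevaluated awake node that now holds its $k$-cone is tried.

Waking the nodes and extending the cones are lookups. Counting the awake nodes and assigning slots are prefix computations. At most $B$ slots of size $2d^k$ are in use. So a fast step takes $O(1)$ rounds and total memory $O(m)$.

A node needs $k$ steps to build its cone, and the evaluation should advance $k^2$ levels in that time. This is the reason for choosing $K=k^2$.

**Lemma 8.** *An epoch that is not crowded evaluates all nodes $v\in U$ with $h(v)<K^2k$.*

*Proof.* We show by induction on $t=0,\dots,K^2$ that all nodes with $h(v)<tk$ are evaluated after step $t+k$. For $t=0$ there is nothing to prove. Let $t\ge1$ and $h(v)<tk$.

If $v$ has no witness, it wakes in step 1. Otherwise Lemma 5 gives $0\le h(\operatorname{wit}(v))<(t-k)k$. Then $t>k$, and by the induction hypothesis for $t-k$, the witness is evaluated after step $t$. In both cases $v$ is awake in step $t+1$, so it holds its $k$-cone in step $t+k$.

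By the induction hypothesis for $t-1$, all nodes of height less than $(t-1)k$ are evaluated before step $t+k$. If $v$ is still unevaluated, its try in this step succeeds by Lemma 2. ∎

*Proof of Theorem 4.* Each epoch takes $O(K^2)$ rounds and respects the memory bounds. By Lemmas 2 and 8, an epoch that is not crowded lowers the height of every remaining node by at least $K^2k$. Heights never increase. Thus all nodes are evaluated once $\lceil D/(K^2k)\rceil$ such epochs have taken place. By Corollary 7, there are $O(d^kK^2)$ crowded epochs. It therefore suffices to run a predetermined number of epochs, for a total of
$$O\!\left(K^2\Bigl(1+\frac{D}{K^2k}+d^kK^2\Bigr)\right)\subseteq O\!\left(\frac{D}{\log D}+\sqrt D\,\log^8D\right)=O\!\left(\frac{D}{\log D}\right)$$
rounds. ∎

### 3.4 Simulating with Any Amount of Memory

Lemma 3 and Theorem 4 together give our main result.

**Theorem 9.** *Let $0<\delta<1$ be constant and $1\le\lambda\le m$. A given circuit with $m$ nodes, bounded fan-in, arbitrary fan-out, and depth at most $D$ can be evaluated by a deterministic black-box program with local memory $O(m^\delta)$ and total memory $O(\lambda m)$ in*
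$$O\!\left(\frac{D}{\log(\lambda D)}+\log D\right)$$
*rounds. For the circuits of a fixed logspace-uniform family, $O(1+D/\log(\lambda D))$ rounds suffice.*

*Proof.* If $\lambda\ge D$, then $\log(\lambda D)\le2\log\lambda$ and we apply Lemma 3. Otherwise $\log(\lambda D)\le2\log D$ and we apply Theorem 4. Both programs use the gate functions only by applying them to values. ∎

Choosing $\delta=1-\epsilon$ and $\lambda=m^{1-2\epsilon}$ meets the memory bounds of [12], with $O(N^{1-\epsilon})$ reducers.

**Corollary 10.** *Let $i\ge0$. The circuits of a logspace-uniform family of bounded fan-in and depth $O(\log^{i+1}N)$, given as part of the input, can be evaluated in $O(\log^iN)$ $\mathcal{DMRC}$-rounds if $\epsilon<1/2$. They can be evaluated in $O(\log^{i+1}N/\log\log N)$ $\mathcal{DMRC}$-rounds if $\epsilon=1/2$. Uniformity is needed only when $i=0$ and $\epsilon<1/2$.*

The first statement recovers the theorem of Frei and Wada for $\epsilon<1/2$.

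### 3.5 Simulating Very Deep Circuits

If $D$ is much larger than $m/S$, a single reducer can hold many levels of average size. The witnesses let us find these levels.

**Theorem 11.** *A circuit with $m$ nodes, bounded fan-in, and depth at most $D$ can be evaluated in $O(D^{4/5}(m/S)^{1/5})$ deterministic rounds with local memory $O(S)$ and total memory $O(m)$, where $S=\lceil m^\delta\rceil$. For $\delta=1/2$, this is $O(m^{9/10})$ at every depth.*

*Proof.* If $DS<m$, then $D$ plain steps suffice. Otherwise use epochs with $K=\lceil(DS/m)^{1/5}\rceil\le S$ and $B=S$, and with $K^2$ fast steps of the following kind. The records of all awake nodes and the known values of their predecessors are sent to one reducer. This reducer evaluates awake nodes for as long as it can and enters the results into the table.

In an epoch that is not crowded, all nodes of height less than $tK$ are evaluated after step $t$. Indeed, their witnesses have height less than $(t-1)K$, so by induction all these nodes are awake in step $t$. Each of their predecessors is either evaluated or an awake node of smaller height. The reducer can therefore evaluate them all in order of height.

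Such an epoch lowers all remaining heights by at least $K^3$. The proof of Corollary 7 does not depend on the work done in a fast step. Hence the number of rounds is
$$O\!\left(K^2\Bigl(1+\frac{D}{K^3}+\frac{mK^2}{S}\Bigr)\right)=O\!\left(\frac DK+\frac{mK^4}{S}\right)=O\bigl(D^{4/5}(m/S)^{1/5}\bigr).\qquad∎$$

## 4 Limits of Black-Box Simulation

We prove the lower bound in three steps. First we construct a layered circuit from an expander. Then we bound the progress of computations that only pass gate values around. Finally we show that, for random gate functions, every black-box program gives rise to such a computation. In this section, $S$ and $M$ are exact memory bounds.

**Theorem 12.** *There is a constant $d$ with the following property. For every square $W\ge4$ and every $D\ge2$, there is a logspace-constructible circuit graph with $m=W(D+1)$ nodes, depth $D$, fan-in and fan-out at most $d$, and a designated node $o$, such that the following holds.*

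*Consider a possibly randomized black-box program with $R$ rounds, local memory $S\le W/32$, and total memory $M\ge m$. Suppose that its queries and executions of primitives number at most $q$ altogether, and that the word length satisfies $w\ge2\log(2dq)$. If, for all input values and gate functions on words, it outputs the value of $o$ with probability at least $1/2$, then*
$$R+1\ge\frac{D-\lceil\log_4W\rceil}{\lceil\log_4(32M/W)\rceil}.$$
*In particular, $R+1\in\Omega(D/\log(\lambda D))$ if $D\ge\log m$ and $M\in O(\lambda m)$ with $\lambda\ge1$.*

For polynomial $q$, the condition on $w$ is met by words of $\Theta(\log m)$ bits. The programs of Theorem 9 have $q\in O(m^3)$ regardless of $w$. For large $m$ and $w=\lceil7\log m\rceil$, for example, the upper and lower bounds therefore concern the same model. Theorem 11 shows that some restriction on $S$ in terms of $m/D$ is necessary.

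### 4.1 The Circuit

For every square $W$, the Margulis–Gabber–Galil graph is an explicit $8$-regular undirected multigraph on $W$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$; see [7] and [11, Theorem 8.2]. Its edges are given by affine maps on $\mathbb Z_{\sqrt W}^2$. Let $G$ be its $17$th power. Then $G$ is regular of degree $d=8^{17}$. The nontrivial eigenvalues of its normalized adjacency matrix $A$ have absolute value at most $(5\sqrt2/8)^{17}<1/8$.

The circuit has layers $0,\dots,D$, each a copy of the vertex set of $G$. Layer 0 consists of the sources. The predecessors of a node in layer $j+1$ are its $d$ neighbors in $G$, taken in layer $j$ and counted with multiplicity. Let $o$ be any node in layer $D$.

For a subset $X$ of layer $j<D$, let $\operatorname{Maj}(X)$ be the set of nodes in layer $j+1$ that receive at least half of their edges from $X$.

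**Lemma 13.** *If $|X|\le W/4$, then $|\operatorname{Maj}(X)|\le|X|/4$.*

*Proof.* The eigenvalue bound gives $\|A\mathbf 1_X-(|X|/W)\mathbf 1\|_2^2\le|X|/64$. Each node of $\operatorname{Maj}(X)$ contributes at least $(1/2-1/4)^2=1/16$ to the left side. ∎

### 4.2 A Lower Bound for Schedules

A *schedule* is a sequence of *stages*, each consisting of *tasks*. A task is a pair $(P,Q)$, where $P$ is a set of nodes whose values it receives and $Q$ is a set of gates that it computes. Every predecessor of a gate in $Q$ must lie in $P\cup Q$. Every node in $P$ must be *known* before the stage, meaning that it is a source or was computed by a task of an earlier stage. After each stage, the set of known nodes is closed under taking predecessors.

**Lemma 14.** *Suppose that $|P|\le W/8$ for every task, and that the sizes $|P|$ sum to at most $4M$ in every stage. Let $k=\lceil\log_4(32M/W)\rceil$. If $o$ is known after $s$ stages, then $D\le sk+\lceil\log_4W\rceil$.*

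*Proof.* For a task $(P,Q)$, let $P_j$ and $Q_j$ be the parts in layer $j$. We first show that $|Q_j|\le|P|$ for all $j$. We have $Q_0=\emptyset$ and $Q_{j+1}\subseteq\operatorname{Maj}(P_j\cup Q_j)$. By induction, $|P_j\cup Q_j|\le2|P|\le W/4$, so Lemma 13 gives $|Q_{j+1}|\le|P|/2$.

We may assume $1+sk\le D$. We claim that after $t\le s$ stages, at most $W/4$ nodes of layer $1+tk$ are known. This holds for $t=0$. Assume it for some $t<s$, and let $b=1+tk$.

Let $Y_b$ be the set of nodes of layer $b$ that are known after $t$ stages, and define $Y_{j+1}=\operatorname{Maj}(Y_j)$ for $j\ge b$. By Lemma 13, $|Y_{b+k}|\le W/4^{k+1}\le W/16$. Since the known nodes are closed under predecessors, each $Y_j$ contains all nodes of layer $j$ that are known after $t$ stages.

Consider a task $(P,Q)$ of the next stage and a gate in $Q_{j+1}\setminus Y_{j+1}$, where $j\ge b$. More than half of its edges come from nodes outside $Y_j$. Those nodes are not yet known, so they are not in $P$ and must be in $Q$. Hence
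$$Q_{j+1}\setminus Y_{j+1}\subseteq\operatorname{Maj}(Q_j\setminus Y_j).$$
Applying Lemma 13 $k$ times gives $|Q_{b+k}\setminus Y_{b+k}|\le|P|/4^k$. Summing over the tasks, the number of nodes of layer $b+k$ known after this stage is at most
$$\frac W{16}+\frac{4M}{4^k}\le\frac W{16}+\frac W8<\frac W4.$$
This proves the claim.

By closure under predecessors and Lemma 13, at most $W/4^{l+1}$ nodes of layer $1+sk+l$ are known after $s$ stages. This is less than one for $l\ge\lceil\log_4W\rceil$. As $o$ is known and lies in layer $D$, the lemma follows. ∎

### 4.3 From Programs to Schedules

We generate a random instance as follows. Choose independent uniform words $y_v$ for all nodes, and independent uniform functions $g_v$ from $d$ words to one word for all gates. A source $v$ has input value $y_v$. For a gate $v$ with predecessors $u_1,\dots,u_d$, let
$$f_v(z)=\begin{cases}y_v&\text{if }z=(y_{u_1},\dots,y_{u_d}),\\ g_v(z)&\text{otherwise.}\end{cases}$$
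Every node $v$ then has value $y_v$. A query in the first case is called *correct*.

Consider a deterministic procedure that is given the values of a fixed set $I$ of nodes and makes queries. We regard a query $(v,z)$ as $d$ successive *guesses*, namely $y_{u_l}=z_l$ for $l=1,\dots,d$. Announcing an answer is one guess about $y_o$.

Initially, the nodes in $I$ are *exposed* and all others are *hidden*. A true guess about a hidden node is a *hit* and exposes that node. A correct query $(v,z)$ also exposes $v$, which does not count as a hit.

**Lemma 15.** *Let $w\ge2\log(2dq)$ and $p\ge1$. A procedure that makes at most $dq$ guesses has at least $p$ hits with probability at most $2^{-wp/2}$.*

*Proof.* Fix the functions $g_v$. Let the transcript consist of the values of the exposed nodes and the outcomes of all guesses so far. The transcript determines whether a query was correct. It also determines the answer, which is either $g_v(z)$ or the exposed value $y_v$. Thus it determines the next action of the procedure.

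Conditioned on a transcript, the values of the hidden nodes are therefore independent, and each is uniform on the words not yet guessed for that node. The next guess is a hit with probability at most $1/(2^w-dq)\le2^{1-w}$. A union bound over the positions of $p$ hits gives
$$\binom{dq}{p}2^{(1-w)p}\le(2dq\cdot2^{-w})^p\le2^{-wp/2}.\qquad∎$$

*Proof of Theorem 12.* We regroup the program into $R+1$ stages. A *job* of stage 0 is a mapper of the first round. A job of stage $r\ge1$ is a reducer of round $r$, together with the mappers of round $r+1$, if any, that process its output. The input of a job is a string of between $1$ and $S$ words that includes its key. The inputs in one stage have at most $M$ words in total.

Fix a rule for the order in which reducers receive their values, and index the random tapes of the jobs by stage and key. By averaging, we can fix all tapes so that the program succeeds with probability at least $1/2$ on the random instance. Each job is now a deterministic query procedure that depends only on its stage and input string. The whole program makes at most $dq$ guesses. It has at most $q$ jobs, which we number stage by stage, and only the first $q$ stages can contain a job.

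We exclude two events.

1. For $l\le q$, let $\mathcal A_l$ be the following procedure, with $I$ the set of sources. It runs all stages before the one containing job $l$ and then runs job $l$ alone, if that job exists. The first event is that some $\mathcal A_l$ has a hit. By Lemma 15, its probability is at most $q2^{-w/2}\le1/(2d)$.
2. For each of the first $q$ stages $r$ and each fixed string $\sigma$ of $n\ge1$ words, let $\mathcal B_{r,\sigma}$ be the following procedure, with $I=\emptyset$. It runs a job of stage $r$ on $\sigma$ and stops before exceeding $dq$ guesses. The second event is that some $\mathcal B_{r,\sigma}$ has at least $4n$ hits. By Lemma 15, its probability is at most $q\sum_{n\ge1}2^{wn}2^{-2wn}\le2q2^{-w}\le1/(2d^2)$.

These probabilities sum to less than $1/2$. Hence there is an instance on which the program succeeds and neither event occurs. We fix this instance and read off a schedule.

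For a job of stage $r$ with input $\sigma$ of $n$ words, let $P$ be the set of nodes hit by $\mathcal B_{r,\sigma}$, and let $Q$ be the set of gates it queries correctly. After a correct query, all predecessors of the gate are exposed, so they lie in $P\cup Q$. Since the second event does not occur, $|P|<4n\le4S\le W/8$. The sizes $|P|$ in one stage thus sum to at most $4M$.

It remains to check that each $u\in P$ is known before stage $r$. Suppose not. Let $l$ be the number of the job, and consider the moment in $\mathcal A_l$ at which the job makes the guess that hits $u$ in $\mathcal B_{r,\sigma}$. As $\mathcal A_l$ has no hits, every node exposed in $\mathcal A_l$ at this moment is a source, a gate queried correctly in an earlier stage, or a gate already queried correctly by this job. The node $u$ is not of the first two kinds, because it is not known. It is not of the third kind, because it is still hidden in $\mathcal B_{r,\sigma}$. So the guess is a hit in $\mathcal A_l$, a contradiction.

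We have obtained a schedule with $R+1$ stages that satisfies the assumptions of Lemma 14. The job that announces the correct answer has $o\in P\cup Q$, so $o$ is known at the end. Lemma 14 gives the stated inequality. The last assertion of the theorem follows from $M/W\in O(\lambda D)$ and $\log_4W\le D/2$. ∎

**Corollary 16.** *Let $i\ge0$. There is a logspace-uniform family of circuit graphs of bounded degree and depth $\Theta(\log^{i+1}N)$ with the following property. Consider black-box programs that evaluate these circuits with local memory $O(N^{1-\epsilon})$, for a constant $\epsilon>0$, and with $w\ge2\log(2dq)$. With total memory $O(N)$, they need $\Omega(\log^{i+1}N/\log\log N)$ rounds. To finish in $O(\log^iN)$ rounds, they need total memory $N^{1+\Omega(1)}$.*

*Proof.* Take $D=\lceil2\log W\rceil^{i+1}$, so that $N\in\Theta(WD)$. For large $W$, the local memory is at most $W/32$, and Theorem 12 gives
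$$(R+1)\log(32M/W)\in\Omega(\log^{i+1}N).$$
If $M\in O(N)$, the second factor is in $O(\log\log N)$. If $R\in O(\log^iN)$, then $M/W\ge N^{\Omega(1)}$. ∎

## 5 Conclusion and Research Opportunities

Circuits of bounded fan-in can be evaluated in asymptotically fewer rounds than their depth, deterministically and with linear total memory. With total memory $\lambda m$, the speedup is of order $\log(\lambda D)$, up to an additive $O(\log D)$ rounds. Under the conditions of Theorem 12, no black-box simulation achieves a larger speedup. For these simulations, the restriction $\epsilon<1/2$ in the theorem of Frei and Wada is necessary, and Corollary 10 gives the optimal bound at $\epsilon=1/2$.

Two questions remain. First, the lower bound uses gates whose tables are too large to be read in full. It leaves open whether the algebraic structure of Boolean gates permits $O(D/\log N)$ rounds with linear memory at polylogarithmic depth. Second, for $D$ well above $m/S$ we have no lower bound matching Theorem 11. Better upper bounds in that range would follow from choosing the witnesses faster or from reducing the factor $K^2$ in Lemma 6.

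## References

1. J. Alwen and V. Serbinenko. High parallel complexity graphs and memory-hard functions. STOC 2015.
2. A. Andoni, Z. Song, C. Stein, Z. Wang, and P. Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.
3. N. Cao, J. T. Fineman, and K. Russell. Parallel shortest paths with negative edge weights. SPAA 2022.
4. K.-M. Chung, K.-Y. Ho, and X. Sun. On the hardness of massively parallel computation. SPAA 2020. arXiv:2008.06554.
5. C. Dwork, M. Naor, and H. Wee. Pebbling and proofs of work. CRYPTO 2005.
6. F. Frei and K. Wada. Efficient circuit simulation in MapReduce. ISAAC 2019. arXiv:1907.01624. Journal version: Efficient deterministic MapReduce algorithms for parallelizable problems. *Journal of Parallel and Distributed Computing*, 2023.
7. O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences* 22(3), 1981.
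8. M. Ghaffari and C. Grunau. Density-dependent graph orientation and coloring in scalable MPC. PODC 2025. arXiv:2603.10639.
9. M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
10. A. E. Holroyd and J. Propp. Rotor walks and Markov chains. arXiv:0904.4507.
11. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43(4), 2006.
12. H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.
13. C. Lenzen and R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. PODC 2010.
14. S. Mitrović, T. Pan, and W.-H. Sheu. Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.
15. M. W. Moskewicz, C. F. Madigan, Y. Zhao, L. Zhang, and S. Malik. Chaff: Engineering an efficient SAT solver. DAC 2001.
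16. D. Nanongkai and M. Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. OPODIS 2019. arXiv:2001.02191.
17. L. Ren and S. Devadas. Proof of space from stacked expanders. TCC 2016-B.
18. T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *Journal of the ACM* 65(6), 2018.
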